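# Decentralized Scheduling at Full Capacity: O(1) QoS Regret for Two Players but Not for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized multi-player bandits in which each player has a Quality of Service (QoS) target. Known $O(1)$ regret bounds for targets that require time sharing assume a positive capacity slack $\Delta$, which excludes every Pareto-efficient target. We determine what is achievable on the closed capacity region $\Delta\ge0$. A central controller can keep QoS regret bounded on every instance, and so can two decentralized players. Three or more players cannot, even with collision sensing and shared randomness, although their regret can be made to grow arbitrarily slowly. For three or more players we also find the exact tradeoff between QoS regret and queue length. Queues of order $\sqrt T$, $T^\alpha$ with $1/2<\alpha<1$, and $T/\log T$ cost regret of order $\log T$, $\log\log T$, and $\log^*T$, respectively.

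## Introduction

In a decentralized multi-player multi-armed bandit (MP-MAB), $N$ players share $K$ arms, and players who pull the same arm earn nothing. Liu and Fang (2024) asked that each player $n$ earn a prescribed expected reward $\gamma_n$ per round, possibly by sharing time among several matchings. When all targets can be exceeded by a margin $\Delta>0$, they obtain $O(1)$ QoS regret if $\Delta$ is known and $O(\log T\log\log T)$ otherwise. They set aside $\Delta=0$, reasoning that random fluctuations would make the regret grow.

However, $\Delta>0$ means that every player could have been promised more. An operator who allocates all of the capacity works at $\Delta=0$. The usual method is to estimate the means to within the slack and then commit to a schedule. At $\Delta=0$ this fails, because a fixed estimation error causes linear regret. The players must refine their schedule forever, and each collision used to coordinate destroys reward that cannot be recovered.

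We show that random fluctuations do not force the regret to grow. The obstacle is coordination, and it first appears with three players.

**Contributions.** Our upper bounds hold on every instance with $\Delta\ge0$. They require neither knowledge of $\Delta$ nor any nondegeneracy assumption.

(a) A central controller achieves $O(1)$ QoS regret with $O(\sqrt T)$ queues (Theorem 1). Two decentralized players achieve $O(1)$ QoS regret with $\tilde O(\sqrt T)$ queues (Theorem 2).

(b) For $K\ge N\ge3$, no decentralized algorithm has bounded QoS regret on every feasible instance (Theorem 3). Yet any unbounded growth rate is achievable, together with $O(1)$ regret whenever $\Delta>0$ (Theorem 1).

(c) For $K\ge N\ge3$, we find the optimal order of QoS regret under every queue budget (Theorems 1 and 3). For example:

| Queue budget | Centralized regret | Optimal decentralized regret |
|---|---|---|
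| $\sqrt T$ | $O(1)$ | $\Theta(\log T)$ |
| $\sqrt T\log^aT,\ a>0$ | $O(1)$ | $\Theta(\log T/\log\log T)$ |
| $T^\alpha,\ 1/2<\alpha<1$ | $O(1)$ | $\Theta(\log\log T)$ |
| $T/\log T$ | $O(1)$ | $\Theta(\log^*T)$ |

This contrasts with total-reward maximization, where collision sensing lets players match the centralized order of regret (Boursier and Perchet 2019; Wang et al. 2020).

**Other related works.** Bistritz et al. (2021) obtain constant regret when a single matching meets all targets. Constant regret against a known threshold is also studied for one player (Bubeck, Perchet, and Rigollet 2013), and recently under knapsack constraints, with bounds that depend on the gap between the optimum and the threshold (Feng, Ma, and Zhu 2026). Decentralized queuing results assume positive slack (Sentenac, Boursier, and Perchet 2021; Freund, Lykouris, and Weng 2022).

We borrow several ideas. Identifying one basis of a degenerate linear program and keeping it appears in Jiang and Ye (2024), who prove centralized logarithmic bounds under Slater's condition. We remove bias with the jackknife (Quenouille 1956) and randomized telescoping (Rhee and Glynn 2015). Signaling by forced collisions follows Boursier and Perchet (2019), and agreement through shared random thresholds is related to Bubeck and Budzinski (2020). Our lower bound adapts the corner argument of Chandra, Furst, and Lipton (1983) from communication complexity.

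## Our Model

We use the model of Liu and Fang (2024). There are $N$ players and $K\ge N$ arms. In round $t$, player $n$ pulls an arm $a_n(t)$. The players have a common clock and shared randomness. They know $N$ and have distinct ranks, which Liu and Fang obtain from an initialization of finite expected length.

**Rewards setting.** The variables $r_{n,i}(t)\in[0,1]$ are independent, and identically distributed in $t$ with unknown mean $\mu_{n,i}$. Player $n$ earns $S_t^n=r_{n,a_n(t)}(t)$ if she is alone on her arm, and $S^n_t=0$ otherwise.

**Feedback setting.** Player $n$ knows her own target $\gamma_n\in[0,1]$. She observes her reward and whether she collided. A *central controller* instead sees all targets and observations and chooses all arms.

**Objective.** A *matching* assigns distinct arms to the players, and we identify it with its $0/1$ matrix. The convex hull of the matchings is the set of *schedules*
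$$\Phi=\Big\{P\ge0:\ \textstyle\sum_iP_{n,i}=1,\ \sum_nP_{n,i}\le1\Big\}.$$
Write $v_n(P)=\sum_iP_{n,i}\mu_{n,i}$. The capacity slack and the QoS regret are
$$\Delta=\max_{P\in\Phi}\min_n\big(v_n(P)-\gamma_n\big),\qquad R(T)=\sum_{t\le T}\max_n\big(\gamma_n-\mathbb E S_t^n\big)^+ .$$
A schedule is *feasible* if $v_n(P)\ge\gamma_n$ for all $n$. An instance is *critical* if $\Delta=0$.

**The queuing model.** Let $A_t^n$ be independent Bernoulli$(\gamma_n)$ arrivals, and set
$$Q^n(t+1)=\big(Q^n(t)+A^n_t-S^n_t\big)^+,\quad Q^n(1)=0,\qquad \bar Q(T)=\max_n\mathbb EQ^n(T+1).$$
Players may observe their own arrivals. We track $\bar Q$ separately because $R$ does not control it. For example, drawing one matching from a feasible schedule and keeping it forever gives $R=0$, but may starve a player.

**Lemma 1** *If $\mathcal F_t$ is the history through round $t$, then*
$$\mathbb EQ^n(T+1)\le4\sqrt T+\sum_{t\le T}\mathbb E\big(\gamma_n-\mathbb E[S^n_t\mid\mathcal F_{t-1}]\big)^+ .$$

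*Proof.* We have $Q^n(T+1)=\max_{0\le s\le T}\sum_{s<t\le T}(A_t^n-S_t^n)$. Split each summand into its conditional mean and a martingale difference of variance at most 1. The martingale contributes at most twice its maximal absolute value. Doob's inequality bounds the expectation of that maximum by $2\sqrt T$. ∎

**Definition 1** *A **budget** is a function $D(t)=o(t)$ such that $D(t)/\sqrt t$ is nondecreasing and at least 1. Put $i_0=0$ and*
$$i_{k+1}=\min\{j>i_k:\ D(2^j)/2^j\le2^{-i_k/2}\}.\tag{1}$$
*Let $J_D=\{i_0,i_1,\dots\}$ and $\Lambda_D(T)=|\{j\in J_D:2^j\le T\}|$.*

We will show that $\Lambda_D$ is the optimal regret under budget $D$ when $N\ge3$. For the four rows of the table, (1) gives $i_{k+1}=i_k+1$, $i_{k+1}-i_k=\Theta(\log i_k)$, $i_{k+1}\sim i_k/(2-2\alpha)$, and $i_{k+1}=\Theta(2^{i_k/2})$, respectively.

## Algorithms and Main Results

Let $\theta=(\mu,\gamma)$ and $\rho_j=j^22^{-j/2}$. All norms are maximum norms. Constants may depend on the instance and on the algorithm's input set $J$. Constants called *absolute* depend only on $N$ and $K$. We fix a sufficiently large absolute constant $j_0$. In particular, $\rho_{j+1}\le\frac34\rho_j$ for $j\ge j_0$.

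### Design of a Nearly Unbiased Mapping

We first represent a feasible schedule as a smooth function of $\theta$.

Let $F$ be a face of $\Phi$. Its *support* is the set of pairs $(n,i)$ for which $P_{n,i}$ is not identically zero on $F$. Consider the inequalities defining $\Phi$ that are not identically tight on $F$, and let $\sigma_F(P)$ be the minimum of 1 and their slacks at $P$. A point $P$ in the affine hull of $F$ lies in the relative interior of $F$ exactly when $\sigma_F(P)>0$.

**Definition 2** *A **basis** is a pair $b=(F,I)$, where $F$ is a face and $I\subseteq[N]$ has size $\dim F$. In fixed coordinates on the affine hull of $F$, the equations $v_n(P)=\gamma_n$, $n\in I$, form a square linear system. Let $d_b(\theta)$ be its determinant, taken to be 1 if $F$ is a vertex. When $d_b(\theta)\ne0$, let $f_b(\theta)$ be the solution, and put*
$$\sigma_b(\theta)=\sigma_F(f_b(\theta)),\qquad h_b(\theta)=\min_n\big(v_n(f_b(\theta))-\gamma_n\big).$$
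*The basis is **valid** if $d_b(\theta)\neq0$, $\sigma_b(\theta)>0$ and $h_b(\theta)\ge0$. It **passes test $m$** at an estimate $x$ of $\theta$ if*
$$|d_b(x)|\ge1/m,\qquad\sigma_b(x)\ge1/m,\qquad h_b(x)\ge-1/m.$$

There are finitely many bases. These functions involve only $\gamma$ and the means on the support of $F$, and distances are measured on those coordinates.

**Lemma 2** *(i) If $\Delta\ge0$, a valid basis exists.*

*(ii) There is $m_0(\theta)$ such that, if $m\ge m_0$ and $\|x-\theta\|\le9\rho_m$, then $b$ passes test $m$ at $x$ if and only if $b$ is valid. In that case $\sigma_b(x)\ge\sigma_b(\theta)/2$.*

*(iii) Suppose $m\ge j_0$, $x$ has entries in $[0,1]$, and $b$ passes test $m$ at $x$. Then $f_b$ is $C_0m^2$-Lipschitz on the ball of radius $9\rho_m$ about $x$, where $C_0$ is absolute.*

*Proof.* (i) Take an extreme point $P^*$ of the polytope of feasible schedules. Let $F$ be the face of $\Phi$ that has $P^*$ in its relative interior. The QoS constraints tight at $P^*$ have rank $\dim F$ along $F$, since otherwise we could move from $P^*$ in two opposite directions and remain feasible. Choose $\dim F$ independent ones as $I$. Then $f_b(\theta)=P^*$.

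(ii) If $d_b(\theta)=0$, then $|d_b(x)|=O(\rho_m)<1/m$ for large $m$. Otherwise $d_b,\sigma_b,h_b$ are Lipschitz near $\theta$, so their values at $x$ and $\theta$ differ by $O(\rho_m)=o(1/m)$. Hence, for large $m$, a valid basis passes with $\sigma_b(x)\ge\sigma_b(\theta)/2$. A basis with $\sigma_b(\theta)\le0$ or $h_b(\theta)<0$ fails.

(iii) The function $d_b$ is a fixed polynomial, so $|d_b|\ge1/(2m)$ on the ball. Apply Cramer's rule and the quotient rule. ∎

Inserting sample means into $f_b$ generally leaves a bias of order $1/t$, which sums to $\log T$. We therefore use the two-sample jackknife
$$\hat f(x,x')=2f\Big(\frac{x+x'}2\Big)-\frac{f(x)+f(x')}2 .$$

**Lemma 3** *Let $f$ be smooth near $\theta$. Let $x,x'$ be independent random vectors with entries in $[0,1]$ and means within $\beta$ of $\theta$. Let $\mathcal A$ be the event that both lie within $\rho$ of $\theta$. For sufficiently small $\rho$,*
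$$\big\|\mathbb E[\mathbf 1_{\mathcal A}(\hat f(x,x')-f(\theta))]\big\|=O\big(\rho^3+\beta+\mathbb P(\mathcal A^c)\big).$$

*Proof.* Put $e=x-\theta$ and $e'=x'-\theta$. On $\mathcal A$, Taylor expansion gives
$$\hat f(x,x')-f(\theta)=\tfrac12\nabla f(\theta)[e+e']+\tfrac12\nabla^2f(\theta)[e,e']+O(\rho^3),$$
because the terms in $[e,e]$ and $[e',e']$ cancel. The two explicit terms are bounded everywhere, and by independence their mean is $O(\beta)$. Restricting them to $\mathcal A$ changes that mean by $O(\mathbb P(\mathcal A^c))$. ∎

### Algorithm for the $\Delta\ge0$ Regime: CritQoS

CritQoS takes as input an infinite set $J$ of nonnegative integers containing 0. Epoch $j\ge j_0$ consists of rounds $2^j,\dots,2^{j+1}-1$, and earlier rounds are played arbitrarily.

In epoch $j$, all players know a schedule $P_j$, a set $E_j$ of monitored pairs, and a level $\kappa_j\in[1/j,1]$ such that
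$$P_j(e)\ge\kappa_j/2\quad\text{for all }e\in E_j.\tag{2}$$
In an *exploration* epoch, $P_j\equiv1/K$, all pairs are monitored, and $\kappa_j=1/K$. An *exploitation* epoch has a current basis $(F,I)$, and $E_j$ is the support of $F$.

In each round, shared randomness draws a fresh *default matching* with mean $P_j$. Players follow it unless instructed otherwise. A round is *disturbed* if their joint action differs from it.

**Sampling phase.** Let $L_j=\lfloor\kappa_j2^j/(32K)\rfloor$. The first quarter of the epoch is played by default. If some monitored pair gets fewer than $2L_j$ pulls, everyone knows this, because the matchings are public. The second quarter is then spent on collision-free round-robin play, which supplies the missing samples. By (2) and Chernoff's bound, this happens with probability at most $NK\exp(-2^j/(64j))$.

Let $x_j$ contain the averages of the first $L_j$ samples of each monitored pair in this epoch, and let $x_j'$ contain the averages of the next $L_j$. Append $\gamma$ to both vectors and round all entries down to multiples of $4^{-j}$. Write $Z_j=(x_j,x'_j)$. Each player knows her own coordinates of $Z_j$.

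**Communication phase.** Messages are sent in the second half of the epoch. First, one round is reserved for each ordered pair of players. The sender raises an *alarm* by pulling the receiver's default arm in that round.

To *exchange* statistics, write each entry as five digits in base $\lceil2^{j/2}\rceil$. For each sender, receiver and digit, reserve $\lceil2^{j/2}\rceil$ rounds. The sender pulls the receiver's default arm only in the round indexed by the digit. Exchanging $Z_j$ and $Z_{j-1}$ takes $O(N^2K2^{j/2})$ rounds, which fits in the epoch, and it **disturbs only $O(N^2K)$ of them**.

**Consensus phase.** All players apply the same update, given in steps 2–4 of Algorithm 1. For the basis $b$ in use, write $Y_j=\hat f_b(Z_j)$.

> **Algorithm 1: CritQoS**
>
> Epoch $j_0$ is an exploration epoch. For $j=j_0,j_0+1,\dots$:
>
> 1. Run the sampling phase to obtain $Z_j$.
> 2. In an exploitation epoch, a player raises an alarm if one of her coordinates of $x_j$ or $x'_j$ differs from that of $x_{j-1}$ by more than $2\rho_{j-1}$. After an alarm, epoch $j+1$ explores.
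> 3. If there is no alarm, and either epoch $j$ explores or $j\in J$, hold a **meeting** and exchange $Z_j$. The candidates are all bases after exploration, and only the current basis after exploitation.
>    - If $\|x_j-x_j'\|\le2\rho_j$ and some candidate passes test $j$ at $x_j$, exploit the first such basis $b$, with $P_{j+1}=Y_j$ and $\kappa_{j+1}=\sigma_b(x_j)$.
>    - Otherwise epoch $j+1$ explores.
> 4. If there is neither an alarm nor a meeting, keep the basis and the level. Draw a shared coin $B_j\sim\text{Bernoulli}(j^{-2})$, and exchange $Z_j,Z_{j-1}$ only if $B_j=1$. Set $P_{j+1}=P_j+j^2B_j(Y_j-Y_{j-1})$.
> 5. If $j\in J$, stop the epoch clock and run a probe.

**Probing phase.** Probes serve only to obtain bounded regret when $\Delta>0$. Using shared randomness, draw $\ell\ge1$ with probability $2^{-\ell}$, and let $P$ be the average of $\ell$ independent uniform matchings. Play independent matchings with mean $P$, in blocks of $N$ rounds.

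Player $n$ tracks the running sum of $S^n_t-\gamma_n-1/\ell$ over the probe. If it falls below $-N\ell$, she spends the next block pulling the default arms of players $1,\dots,N$ in turn. Every other player then sees a collision or is signaling herself. All players end the probe after that block and discard its samples.

### Performance and Analysis for CritQoS

**Theorem 1** *Let $\Lambda(T)=|\{j\in J:2^j\le T\}|$. On every instance with $\Delta\ge0$:*

*(a) CritQoS has $R(T)=O(\Lambda(T))$ and $\bar Q(T)=o(T)$. If $\Delta>0$, then $R(T)=O(1)$.*

*(b) If $J=J_D$ for a budget $D$, then $R(T)=O(\Lambda_D(T))$ and $\bar Q(T)=O(D(T))$.*

*(c) A central controller achieves $R(T)=O(1)$ and $\bar Q(T)=O(\sqrt T)$.*

A sufficiently sparse $J$ makes $\Lambda$ grow more slowly than any given function tending to infinity.

We first analyze the *main run*, which omits step 5. For each epoch and pair, draw in advance the rewards that its successive collision-free pulls will return. Call these sequences the *tapes* $\mathcal T$. The sampling quota is always met, so the type, basis and level of epoch $j$ are functions of the tapes of earlier epochs. The same holds for $Z_{j-1}$. In particular, none of them depends on the coins $B_i$.

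**Lemma 4** *Suppose epoch $j+1$ exploits $b$, and let $m\le j$ be the last meeting. Then $\|x_j-x_m\|\le8\rho_m$, the matrix $P_{j+1}$ is a schedule satisfying (2), and*
$$\mathbb E[P_{j+1}\mid\mathcal T]=Y_j.\tag{3}$$

*Proof.* The meeting checked that $\|x_m-x'_m\|\le2\rho_m$, and no alarm has occurred since. So for $m\le i\le j$, both $x_i$ and $x_i'$ lie within $\sum_{l\ge m}2\rho_l\le8\rho_m$ of $x_m$. Also $\|Z_i-Z_{i-1}\|=O(\rho_i)$ for $m<i\le j$. The updates give
$$P_{j+1}=Y_m+\sum_{i=m+1}^ji^2B_i(Y_i-Y_{i-1}).\tag{4}$$
This point lies in the affine hull of $F$. By Lemma 2(iii), for every outcome of the coins,
$$\|P_{j+1}-f_b(x_m)\|=O\Big(m^2\sum_{i\ge m}i^2\rho_i\Big)=O(m^4\rho_m),$$
with absolute constants. Since $m\ge j_0$, we get $\sigma_F(P_{j+1})\ge\sigma_b(x_m)-1/(2m)\ge\kappa_{j+1}/2$. This proves that $P_{j+1}\in F$ and that (2) holds. Averaging (4) over the coins makes the sum telescope, which gives (3). ∎

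Let $\mathcal A_j$ be the event that $x_j$ and $x'_j$ are both within $\rho_j$ of $\theta$. Since $L_j\rho_j^2=\Omega(j^3)$, Hoeffding's inequality gives
$$\mathbb P(\mathcal A_j^c\mid\text{earlier tapes})\le Ce^{-cj^3}.\tag{5}$$
Put $\mathcal H_j=\mathcal A_{j-2}\cap\mathcal A_{j-1}$.

**Lemma 5** *There is $\kappa_*>0$ such that the following holds for all large $j$. On $\mathcal H_j$, epoch $j$ exploits a valid basis and $\kappa_j\ge\kappa_*$. On $\mathcal H_j\cap\mathcal A_j$, there is no alarm in epoch $j$, and epoch $j+1$ exploits the same basis.*

*Proof.* Fix $j_1\in J$ with $j_1\ge\max(j_0,m_0)$. We prove two claims.

(I) *If $i\ge j_1$, $\mathcal A_i$ holds, and epoch $i+1$ exploits $b$, then $b$ is valid.* Since $j_1\in J$, the last meeting $m$ satisfies $m\ge j_1$. Lemma 4 gives $\|x_m-\theta\|\le9\rho_m$, so Lemma 2(ii) shows that $b$ is valid. It also shows that $\kappa_{i+1}\ge\kappa_*$, where $\kappa_*$ is half the minimum of $\sigma_b(\theta)$ over valid bases.

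(II) *If $i>j_1$ and $\mathcal A_{i-1}\cap\mathcal A_i$ holds, then epoch $i+1$ exploits, and any current basis is kept.* Note that $\|x_i-x_i'\|\le2\rho_i$. If epoch $i$ explores, some basis passes by Lemma 2(i) and (ii). If it exploits, its basis is valid by (I). There is no alarm because $\rho_i+\rho_{i-1}\le2\rho_{i-1}$, and the basis passes if a meeting is held.

Apply (II) and (I) with $i=j-1$, and then (II) with $i=j$. ∎

**Proof of Theorem 1.** For a round $t$ in epoch $j+1$,
$$\mathbb E[S^n_t\mid\mathcal F_{t-1}]\ge v_n(P_{j+1})-\mathbb P(t\text{ is disturbed}\mid\mathcal F_{t-1}).\tag{6}$$

*Step 1: disturbed rounds.* Round-robin play contributes at most $\sum_j2^jNKe^{-2^j/(64j)}=O(1)$ disturbed rounds in expectation. Messages disturb $O(1)$ rounds per epoch. For large $j$, messages are sent only if $j\in J$, or $B_j=1$, or $\mathcal H_j\cap\mathcal A_j$ fails. The last two events have summable probabilities. The expected number of disturbed rounds up to time $T$ is therefore $O(\Lambda(T))$.

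*Step 2: bias.* Let $j$ be large. On $\mathcal H_j$ the basis $b$ of epoch $j$ is valid, so $\gamma_n\le v_n(f_b(\theta))$. By Lemma 5 and (3),
$$\gamma_n-\mathbb Ev_n(P_{j+1})\le\mathbb E\big[\mathbf 1_{\mathcal H_j\cap\mathcal A_j}\,v_n(f_b(\theta)-Y_j)\big]+\mathbb P\big((\mathcal H_j\cap\mathcal A_j)^c\big).$$
Condition on the tapes before epoch $j$. This fixes $\mathcal H_j$, $b$ and $L_j$. The vectors $x_j,x'_j$ are then independent, with means within $4^{-j}$ of $\theta$. Lemma 3 and (5) bound the right side by $O(\rho_j^3)$.

Since $\sum_j2^j\rho_j^3<\infty$, inequality (6) and Step 1 give $R(T)=O(\Lambda(T))$ for the main run.

*Step 3: queues.* Let $j$ be large, and let $m=m(j)$ be the largest element of $J$ not exceeding $j$. The event $\mathcal G=\bigcap_{i=m-2}^j\mathcal A_i$ fails with probability $O(2^{-m/2})$. On $\mathcal G$, epochs $m,\dots,j+1$ exploit one valid basis $b$, and $m$ is the last meeting. Apply the triangle inequality to (4) and use $\mathbb E[i^2B_i]=1$:
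$$\mathbb E\big[\mathbf 1_{\mathcal G}\|P_{j+1}-f_b(\theta)\|\big]\le2\sum_{i=m}^j\mathbb E\big[\mathbf 1_{\mathcal G}\|Y_i-f_b(\theta)\|\big]\le C\sum_{i=m}^j\mathbb E\big[\mathbf 1_{\mathcal H_i}(\|x_i-\theta\|+\|x_i'-\theta\|)\big].$$
On $\mathcal H_i$ we have $L_i=\Omega(2^i)$, so the last sum is $O(2^{-m/2})$. Lemma 1, (6) and Step 1 now give
$$\bar Q(T)=O\Big(\sqrt T+\sum_{j\le\log_2T}2^{\,j-m(j)/2}\Big).\tag{7}$$
This is $o(T)$ because $m(j)\to\infty$.

If $J=J_D$, each summand is at most $D(2^j)$. For $j\in J$ this follows from $D(t)\ge\sqrt t$, and for $j\notin J$ it follows from the minimality in (1). Since $D(2^j)\le D(T)\sqrt{2^j/T}$, we get $\bar Q(T)=O(D(T))$.

A central controller can execute the main run with $J=\{0,1,2,\dots\}$ and no messages. Step 1 then contributes $O(1)$, and (7) is $O(\sqrt T)$. This proves (c).

*Step 4: probes.* Call a probe round *costly* if the probe's schedule is infeasible or the round lies in the signaling block. In every other probe round, all conditional mean rewards meet their targets.

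If the schedule is infeasible, some player's running sum has drift at most $-1/\ell$. By Wald's identity, the probe then lasts $O(\ell^2)$ rounds in expectation. Averaging over $\ell$, each probe has $O(1)$ expected costly rounds.

Let $\nu_T\le\Lambda(T)$ be the number of probes started by time $T$. Let $T'$ be the number of main-run rounds played by then, so that $\Lambda(T')\le\nu_T+O(1)$. The probes are independent of the main run. Conditioning on their durations therefore bounds the main run's contribution to $R(T)$ by $O(\mathbb E\Lambda(T'))$. Adding the costly rounds gives
$$R(T)=O(1+\mathbb E\nu_T).$$
The sum in Lemma 1 increases by only $O(\Lambda(T))=O(\log T)$, so (7) still holds.

Finally, suppose $\Delta>0$. For some $\ell$, there is an average $P$ of $\ell$ matchings with $v_n(P)\ge\gamma_n+2/\ell$ for all $n$. For this choice, Hoeffding's lemma shows that $\exp(-8X_t/\ell)$ is a supermartingale, where $X_t$ is any player's running sum. By the maximal inequality, the probe ends with probability at most $Ne^{-8N}<1$. Each probe thus lasts forever with a fixed positive probability, and $\sup_T\mathbb E\nu_T<\infty$. ∎

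### Adapt CritQoS to the Two-Player Regime

Scheduled meetings are the only source of unbounded regret above. Two players can replace them by an equality test that causes no collision when they agree.

**Theorem 2** *For $N=2$ and any $K\ge2$, there is a decentralized algorithm with $R(T)=O(1)$ and $\bar Q(T)=O(\sqrt T\log^7T)$ on every instance with $\Delta\ge0$.*

*Proof.* **Structure of feasible schedules.** For a triple of arms $(a,c_1,c_2)$ with $c_1,c_2\ne a$, define the matchings $M^1=(a,c_2)$ and $M^2=(c_1,a)$. Put $P(s)=sM^1+(1-s)M^2$ and
$$g_n=\mu_{n,a}-\mu_{n,c_n},\qquad u_1=\frac{\gamma_1-\mu_{1,c_1}}{g_1},\qquad u_2=1-\frac{\gamma_2-\mu_{2,c_2}}{g_2}.$$
If $g_1,g_2>0$, the schedule $P(s)$ is feasible exactly when $u_1\le s\le u_2$. Each $u_n$ involves only player $n$'s coordinates.

If the players can be given distinct best arms, that matching is feasible. Otherwise they share a unique best arm $a$. Taking $c_n$ to be second-best arms, every matching is dominated by $M^1$ or $M^2$. Consequently:

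(∗) Either some matching is feasible, or some triple has $g_1,g_2>0$ and $0<u_1\le u_2<1$.

**The algorithm.** Keep steps 1 and 2 of Algorithm 1. Hold meetings only after exploration epochs, and drop the coins and probes. Bases are replaced by the following *plans*. At meeting $m$, if $\|x_m-x'_m\|\le2\rho_m$, adopt the first plan whose conditions hold at $x_m$. If no plan is adopted, explore again.

- A *matching* $M$ requires $\mu_{n,M(n)}\ge\gamma_n-1/m$ for both players, and is played constantly. In each later epoch $j$, a player also raises an alarm if her inequality fails at $x_j$ with tolerance $1/j$.
- A *triple* requires $g_n\ge1/m$ and $u_n\in[1/m,1-1/m]$ for both players, and $u_2-u_1\ge-1/m$. It is *wide* if $u_2-u_1>1/m$, in which case the players keep the schedule $P((u_1(x_m)+u_2(x_m))/2)$. Otherwise it is *narrow*.

An exploitation epoch monitors the pairs used by its plan and has $\kappa_j=1/j$.

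For a narrow triple, let $\delta_j=j^5\rho_j$. In each epoch $j\ge m$ without an alarm, draw a shared uniform $\zeta_j\in[0,1)$. Player $n$ computes
$$y_n=\hat u_n(Z_j),\qquad k_n=\lfloor y_n/\delta_j+\zeta_j\rfloor .$$
If $j>m$ and $|y_1-y_2|>\delta_j$, the next epoch explores. Otherwise set $P_{j+1}=P(s_j)$, where $s_j=\delta_j(k_1-\zeta_j+\frac12)$. Then
$$\mathbb E[s_j\mid\mathcal T]=y_1,\qquad|s_j-y_1|\le\delta_j/2,\qquad\mathbb P(k_1\ne k_2\mid\mathcal T)\le|y_1-y_2|/\delta_j.\tag{8}$$

As in Lemma 4, the estimates stay within $8\rho_m$ of $x_m$. On the ball of radius $9\rho_m$ about $x_m$, we have $g_n\ge1/(2m)$, and $u_n$ is $O(m^2)$-Lipschitz with an absolute constant. Hence $y_n,s_j\in[\frac1{2m},1-\frac1{2m}]$. This gives (2) and $k_n\in\{0,\dots,2^j\}$.

**The equality test.** For $j=m$, the statistics have already been exchanged. For $j>m$, reserve $j^3$ rounds of the communication phase. In each of them, shared randomness draws an independent matching with mean $P_j$ for every index $k\in\{0,\dots,2^j\}$. Player $n$ follows the matchings with index $k_n$. We regard those with index $k_1$ as the default matchings.

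Call the resulting table *separating* if, for all $k\ne k'$, some round has $M^1$ at index $k$ and $M^2$ at index $k'$. The table fails to be separating with probability at most $(2^j+1)^2(1-\frac1{4j})^{j^3}$, which is summable. For a separating table, the players collide if and only if $k_1\ne k_2$.

If they collide or the table is not separating, they exchange $Z_j$. Otherwise both know $k_1$ and know that $|y_1-y_2|<\delta_j$. The update rule is therefore implemented without error, and the sequence of plans is a function of the tapes.

**Analysis.** Call a matching or wide triple *correct* if its schedule is feasible. Call a narrow triple *correct* if $g_1(\theta),g_2(\theta)>0$ and $u_1(\theta)=u_2(\theta)\in(0,1)$. We verify claims (I) and (II) of Lemma 5 for large $i$, with correct plans in place of valid bases.

For (I), suppose $\mathcal A_i$ holds and epoch $i+1$ uses a plan adopted at meeting $m$.

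- A matching meets the targets up to $1/i+2\rho_i$. There are finitely many matchings, so it is feasible when $i$ is large.
- For a triple, $\|x_m-\theta\|\le9\rho_m$ gives $g_n(\theta)>0$ and $|u_n(\theta)-u_n(x_m)|\le1/(4m)$. So $u_n(\theta)\in(0,1)$, and a wide triple is correct.
- For a narrow triple, $|u_1(\theta)-u_2(\theta)|$ is at most $2/i$ if $i=m$, and at most $\delta_i+O(\rho_i)$ if $i>m$. There are finitely many triples, so the difference is zero when $i$ is large.

For (II), statement (∗) shows that an accurate exploration epoch adopts a plan. A correct plan survives on $\mathcal A_{i-1}\cap\mathcal A_i$, because the estimation errors are $O(\rho_i)$, which is smaller than both $1/i$ and $\delta_i$.

So for large $j$, on $\mathcal H_j\cap\mathcal A_j$, epochs $j$ and $j+1$ use the same correct plan. Only narrow plans need further bounds. By (8) and Lemma 3, Step 2 again gives bias $O(\rho_j^3)$ per round. By (8), the test disturbs $O(j^3\rho_j/\delta_j)=O(j^{-2})$ rounds in expectation. The other disturbances have finite expected total, as in Step 1. Hence $R(T)=O(1)$.

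Finally, $|s_j-u_1(\theta)|=O(\delta_j)$ on the same event. Lemma 1 gives $\bar Q(T)=O(\sqrt T+\sum_{j\le\log_2T}2^j\delta_j)=O(\sqrt T\log^7T)$. ∎

### Lower Bounds for Three or More Players

Fix $K\ge N\ge3$. For $p\in(\frac14,\frac12)^3$ and $y\in\{\frac18\}\cup(\frac14,\frac38)$, define an instance $\mathcal I(p,y)$ with Bernoulli rewards. All means equal $\frac14$, except
$$\mu_{n,1}=\frac14+\frac1{8p_n}\quad(n\le3),\qquad\mu_{1,K}=y .$$
The targets are $\gamma_n=\frac38$ for $n\le3$ and $\gamma_n=\frac14$ otherwise. When $y=\frac18$, player $n\le3$ needs arm 1 for a fraction $p_n$ of the time.

Let $\Pi=\{p\in(\frac14,\frac12)^3:p_1+p_2+p_3=1\}$, with area measure $|\cdot|$. Write $R_p$ and $\bar Q_p$ for the performance on $\mathcal I(p,\frac18)$.

**Theorem 3** *The instances $\mathcal I(p,\frac18)$ with $p\in\Pi$ are critical. Every decentralized algorithm satisfies the following.*

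*(a) If $R(T)=o(T)$ on all critical instances, then $R_p(T)\to\infty$ for almost every $p\in\Pi$.*

*(b) For every budget $D$ and almost every $p\in\Pi$, the bounds $\bar Q_p(T)=O(D(T))$ and $R_p(T)=o(\Lambda_D(T))$ do not both hold.*

Let $\beta_n=\max_{i\ge2}\mu_{n,i}$. Let $w_n=1/(\mu_{n,1}-\beta_n)$ for $n\le3$ and $w_n=1$ otherwise, so that $1\le w_n\le8$. Put $s_n=w_n(\gamma_n-\beta_n)$.

We have $s_2=p_2$ and $s_3=p_3$, and $s_1=p_1$ if $y=\frac18$. As $y$ increases from $\frac14$ to $\frac38$, the share $s_1$ decreases continuously from $p_1$ to 0.

Call a round *wasteful* if it has a collision, or if player 1 pulls an arm $i\ge2$ with $\mu_{1,i}<\beta_1$. Let $W(T)$ count the wasteful rounds up to time $T$. Let $U_n(T)$ count player $n$'s collision-free pulls of arm 1.

**Lemma 6** *If $s_1+s_2+s_3=1$, the instance is critical and*
$$|y-\tfrac14|\;\mathbb EW(T)\le8N\,R(T).\tag{9}$$
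*For $p\in\Pi$, $y=\frac18$ and $n\le3$, we also have*
$$\mathbb EU_1(T)\le T/2+8R_p(T),\qquad\mathbb E\big(p_nT-U_n(T)\big)^+\le4\big(\bar Q_p(T)+\sqrt T\big).\tag{10}$$

*Proof.* Give arm 1 to player $n\le3$ with probability $s_n$. Give player 1 an arm of mean $\beta_1$ whenever she does not have arm 1, and assign the remaining arms arbitrarily. This meets every target exactly.

Let $m^n_t$ be player $n$'s mean reward given the joint action in round $t$. Then $\sum_nw_n(m^n_t-\beta_n)\le1$, since only a player alone on arm 1 can contribute a positive term. In a wasteful round the sum is at most $1-|y-\frac14|$. On the other hand, $\sum_nw_n(\gamma_n-\beta_n)=1$. Hence $\Delta=0$, and summing over rounds gives (9).

For (10), note that $\sum_{t\le T}m^n_t\le T/4+U_n(T)/(8p_n)$. Taking expectations gives $\mathbb EU_n(T)\ge p_nT-4R_p(T)$. Apply this to $n=2,3$ and use $U_1+U_2+U_3\le T$ to get the first bound.

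Next, $Q^n(T+1)\ge\sum_{t\le T}(A^n_t-S^n_t)$ implies
$$\frac{p_nT-U_n(T)}{8p_n}\le Q^n(T+1)+\Big|\sum_{t\le T}(A^n_t-\gamma_n)\Big|+\Big|\sum_{t\le T}(S^n_t-m^n_t)\Big| .$$
Each of the last two terms has expectation at most $\sqrt T/2$. This gives the second bound. ∎

An *$\varepsilon$-corner* consists of three points $p^k=q-\varepsilon e_k\in\Pi$, $k=1,2,3$. Its *apex* $q$ satisfies $q_1+q_2+q_3=1+\varepsilon$, so arm 1 is overloaded at $q$. However, any two players have the same parameters at $q$ as at one of the feasible points $p^k$. Collisions are events between pairs of players, and this yields the following lemma.

**Lemma 7** *Let $\tau<\tau'\le\infty$ and $0<\varepsilon\le1/(100\sqrt\tau)$, and take an $\varepsilon$-corner. Let run 0 be the algorithm on $\mathcal I(q,\frac18)$, and let run $k$ be the algorithm on $\mathcal I(p^k,\frac18)$. The four runs can be coupled so that the following holds outside an event of probability at most $0.1$. If runs $1,2,3$ have no collision in $(\tau,\tau']$, then through time $\tau'$ each player $n$ has the same actions and observations in run 0 as in every run $k\ne n$.*

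*Proof.* Use the same arrivals and the same shared and private randomness in all runs. Run $k$ uses the reward variables of run 0, except for the sequence $r_{k,1}(\cdot)$. Couple the first $\tau$ terms of that sequence maximally with those of run 0.

The two means lie in $[\frac12,\frac34]$ and differ by at most $2\varepsilon$. The KL divergence per sample is therefore at most $64\varepsilon^2/3$. By Pinsker's inequality, all three couplings succeed except with probability at most $3\varepsilon\sqrt{32\tau/3}<0.1$. When they succeed, all four runs agree through time $\tau$.

Now use induction on $t\in(\tau,\tau']$. Player $n$ has the same history in run 0 as in each run $k\ne n$, so she takes the same action. Given any two players $n,n'$, choose $k\in\{1,2,3\}\setminus\{n,n'\}$. They do not collide in run $k$, so they do not collide in run 0. Thus round $t$ is collision-free in all four runs. Player $n$ has the same reward variables in run 0 and run $k\neq n$, so her observations agree as well. ∎

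For a measurable set $G\subseteq\Pi$, define
$$G_\varepsilon=\{p\in G:\ p+\varepsilon(e_1-e_2)\in G,\ \ p+\varepsilon(e_1-e_3)\in G\}.$$
Each $p\in G_\varepsilon$ gives an $\varepsilon$-corner inside $G$ with apex $p+\varepsilon e_1$. Translation is continuous in $L^1$, so
$$|G_\varepsilon|\to|G|\quad\text{as }\varepsilon\to0.\tag{11}$$

**Proof of Theorem 3(a).** Suppose $R_p$ is bounded for each $p$ in a set of positive area. By (9), $\mathbb EW(\infty)<\infty$ for each such $p$. So there are a time $\tau$ and a subset $G$ of positive area on which the probability of any wasteful round after $\tau$ is at most $0.1$. By (11), $G$ contains an $\varepsilon$-corner with $\varepsilon\le1/(100\sqrt\tau)$.

Apply Lemma 7 with $\tau'=\infty$. With probability at least $0.6$, the coupling succeeds and runs $1,2,3$ have no wasteful round after $\tau$. On this event, player 1 acts in run 0 as in run 2. In particular, after time $\tau$ she never collides and never pulls arm $K$.

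Define $X_T=0$ if player 1 pulls arm $K$ during $(\tau,T]$. Otherwise let $X_T$ count her pulls of arms $2,\dots,K-1$ in that interval. Applying the first bound in (10) to run 2 shows that, in run 0,
$$\mathbb EX_T\ge0.6(T-\tau)-T/2-O(1)=0.1\,T-O(1).$$

Choose $y\in(\frac14,\frac38)$ so that $s_1=q_1-\varepsilon$ in $\mathcal I(q,y)$. By Lemma 6 this instance is critical. In it, every round counted by $X_T$ is wasteful.

The instances $\mathcal I(q,y)$ and $\mathcal I(q,\frac18)$ differ only in $\mu_{1,K}$. A history through time $T$ with $X_T>0$ contains at most $\tau$ samples of that pair. Each such sample has likelihood ratio at least $\min\{8y,\frac87(1-y)\}\ge\frac57$. Hence, on $\mathcal I(q,y)$,
$$\mathbb EW(T)\ge\mathbb EX_T\ge(5/7)^\tau\big(0.1\,T-O(1)\big).$$
By (9), the regret is linear on this critical instance, a contradiction. ∎

**Proof of Theorem 3(b).** Suppose both bounds hold on a set of positive area. By Egorov's theorem, there are a constant $C$ and a subset $G$ of positive area on which $\bar Q_p(T)\le CD(T)$ for all $T$, and $R_p(T)/\Lambda_D(T)\to0$ uniformly.

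Fix an integer $\ell$ with $2^{(\ell-1)/2}>2000(C+1)$. Consider a window $(\tau,\tau']$ with $\tau=2^{i_k}$ and $\tau'=2^{i_{k+\ell}}$, and put $\varepsilon=1/(100\sqrt\tau)$. By (1),
$$D(\tau')/\tau'\le2^{-i_{k+\ell-1}/2}\le2^{-(\ell-1)/2}\,\tau^{-1/2}.\tag{12}$$
Let $\pi(p)$ be the probability of a collision in this window on $\mathcal I(p,\frac18)$.

We claim that every $\varepsilon$-corner in $G$ has a point with $\pi>0.1$. Suppose not. Then with probability at least $0.6$, the histories agree as in Lemma 7. On that event, with superscripts denoting runs,
$$U_1^{(2)}(\tau')+U_2^{(3)}(\tau')+U_3^{(1)}(\tau')=\sum_{n\le3}U_n^{(0)}(\tau')\le\tau' .$$
The shares required by these three players in the indicated runs are $q_1,q_2,q_3$, which sum to $1+\varepsilon$. Their shortfalls therefore total at least $\varepsilon\tau'$. The second bound in (10) gives
$$0.6\,\varepsilon\tau'\le12(C+1)D(\tau').$$
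This says that $D(\tau')/\tau'\ge\tau^{-1/2}/(2000(C+1))$, which contradicts (12). The claim follows.

Integrating the claim over $G_\varepsilon$ gives $3\int_G\pi\ge0.1|G_\varepsilon|$. By (11), $\int_G\pi\ge|G|/60$ for all large $k$. The windows with $k=0,\ell,2\ell,\dots$ are disjoint, and at least $\Lambda_D(T)/\ell-O(1)$ of them end by time $T$. By (9),
$$64N\int_GR_p(T)\,dp\ \ge\ \frac{|G|}{60}\Big(\frac{\Lambda_D(T)}\ell-O(1)\Big).$$
Since $\Lambda_D(T)\to\infty$, this contradicts the uniform convergence of $R_p(T)/\Lambda_D(T)$ to zero on $G$. ∎

A single player is her own central controller, so the three theorems combine as follows.

**Corollary 1** *A decentralized algorithm with bounded QoS regret on every instance with $\Delta\ge0$ exists if and only if $N\le2$. For $N\ge3$, among decentralized algorithms with $\bar Q(T)=O(D(T))$ on all these instances, regret $O(\Lambda_D(T))$ on all of them is achievable and regret $o(\Lambda_D(T))$ is not.*

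## Conclusion

Positive slack is not needed to meet QoS targets with bounded regret, provided there is a central controller or there are at most two players. From three players on, unbounded regret is unavoidable on some critical instances, and $\Lambda_D$ gives its exact order under queue budget $D$.

Our bounds concern growth in $T$ on a fixed instance, and we have not optimized their constants. CritQoS searches over all bases after exploration, so a polynomial-time version remains open. We have also not classified all the critical instances on which the lower bounds hold, or determined whether the logarithmic factors in the two-player queue bound are necessary.
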